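# Langevin Unlearning Revisited: A Short Proof Without Tracking Log-Sobolev Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Langevin unlearning removes a data point from a trained model by continuing projected noisy gradient descent on the updated dataset. Chien, Wang, Chen and Li proved that its two-sided Rényi divergence from retraining decays exponentially, even for non-convex losses. Their proof follows the divergence along the heat flow and needs a log-Sobolev inequality for every iterate, which it obtains with a theorem on Gaussian mixtures. We give a short, self-contained proof that needs none of these tools. It applies the assumed log-Sobolev inequality only to the initial laws, and otherwise uses Jensen's inequality, Hölder's inequality and one derivative in an exponent. The non-convex, convex and strongly convex guarantees, with their original constants, all follow from one stronger bound.

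## 1 Introduction

Data protection laws allow users to withdraw their data, and a model trained on that data should then stop reflecting it. Retraining achieves this at a high cost. Approximate unlearning asks instead for a cheap update whose output is hard to distinguish from a retrained model [1, 2].

Chien, Wang, Chen and Li [3] showed that projected noisy gradient descent (PNGD) can serve for both learning and unlearning. Their main theorem [3, Theorem 3.2] says that $K$ unlearning steps reduce an initial privacy loss $\varepsilon_0$ to at most $\exp(-\frac1\alpha\sum_{k<K}R_k)\,\varepsilon_0$. Here $\alpha$ is the Rényi order, and the rates $R_k$ are explicit, dimension-free and bounded away from zero. This paper gives a simpler proof of that theorem.

### 1.1 Our Contributions

The proof in [3], the only one we know, imports three groups of results.

1. It differentiates the Rényi divergence of two laws moving under the heat flow, and bounds the resulting Rényi information from below [4].
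2. It carries a log-Sobolev inequality (LSI) from each iterate to the next. This rests on the Gaussian LSI and on the stability of LSI under convolution.
3. It keeps the LSI constants bounded using the theorem of Chen, Chewi and Niles-Weed [5]. That theorem in turn needs a Poincaré inequality for mixtures, a defective LSI and a tightening argument.

We neither cite nor reprove any of these results in our proof. In place of the first two, we treat many PNGD steps as a single kernel and show that one mixed norm is monotone in its exponent. In place of the third, we show directly that a step contracts the Rényi divergence between *any* two laws on the ball, because Gaussians with nearby means overlap. No LSI is ever established, and the two directions of the divergence have the same proof.

### 1.2 Related Works

**Rényi contraction under LSI.** The heat-flow method of Vempala and Wibisono [4] was developed further in [6, 7]. The one-step case of our Lemma B.2 also follows from Lemma 3.2 of Ye and Shokri [7], which is proved by that method. Our contribution there is the proof. Its monotonicity computation is that of Gross [8], in the Hamilton–Jacobi form of Bobkov, Gentil and Ledoux [9], with an exponent in the role of time. The passage from hypercontractivity to Rényi contraction appears in Raginsky [10].

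**Reverse log-Sobolev inequalities.** The Gaussian case of Lemma B.1 is classical [11, Section 5.5]. Differentiating in an exponent is the usual route from such inequalities to Wang's Harnack inequality; see Baudoin and Eldredge [12] for general kernels. Our constant $\tau_k$ is the one found in privacy amplification by iteration [13] and in the multi-step Harnack inequalities of Altschuler and Chewi [14].

**Contraction by overlap.** It is classical that contraction in total variation implies contraction of every $f$-divergence [15, 16]. Step 1 of Appendix E is the standard proof. Asoodeh and Diaz [17] and Daeijavad and Asoodeh [18] use hockey-stick contraction for non-convex PNGD. The mixing bounds of [18] have a better exponent than ours, but they are not proportional to $\varepsilon_0$.

On finite alphabets, Vandenbroucque, Esposito and Gastpar [19] compare Rényi orders using powers of a density, and their Proposition 5 is analogous to our Step 2. Their Theorem 13, transposed to a Gaussian step, would give a contraction gap exponentially small in $\alpha$. We need a gap of order $1/\alpha$, and obtain it by a reduction to order two.

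Section 2 fixes notation and Section 3 states the results. Complete proofs are in Appendices B–E.

## 2 Preliminaries and Problem Setup

A dataset $\mathcal D$ determines an objective $f_{\mathcal D}:\mathbb R^d\to\mathbb R$. Let $\mathcal C_R$ be the closed ball of radius $R$ about the origin and $\Pi$ the projection onto it. Fix a step size $\eta>0$ and a noise level $\sigma>0$, and put $s=2\eta\sigma^2$. One PNGD step on the updated dataset $\mathcal D'$ is the Markov kernel

$$Ph(x)=\mathbb E\,h\big(\Pi(T(x)+\sqrt s\,W)\big),\qquad T(x)=x-\eta\nabla f_{\mathcal D'}(x),\qquad W\sim\mathcal N(0,I_d).$$

We write $\mu P$ for the law after one step from $\mu$.

Suppose $f_{\mathcal D'}$ is $L$-smooth, meaning that its gradient is $L$-Lipschitz. Bounding the eigenvalues of the almost everywhere defined Jacobian $I_d-\eta\nabla^2f_{\mathcal D'}$ shows that $T$ is $\lambda$-Lipschitz, where

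$$\lambda=\begin{cases}1+\eta L&\text{in general},\\ 1&\text{if } f_{\mathcal D'}\text{ is convex and }\eta\le 2/L,\\ 1-\eta m&\text{if } f_{\mathcal D'}\text{ is } m\text{-strongly convex and }\eta\le 1/L.\end{cases}\tag{1}$$

For a Lipschitz function $u$, let $\|\nabla u\|(x)$ be the limit of its Lipschitz constants on balls shrinking to $x$. This dominates the norm of the gradient wherever the gradient exists, and equals it if $u$ is $C^1$. It satisfies $\|\nabla(u\circ S)\|\le\mathrm{Lip}(S)\,\|\nabla u\|\circ S$ and, for positive $u$, $\|\nabla\log u\|=\|\nabla u\|/u$.

**Definition 2.1 (LSI).** A law $\nu$ satisfies $C$-LSI if, for every bounded Lipschitz $u$, the law $\pi\propto e^u\nu$ obeys

$$D_1(\pi\|\nu)\le\frac C2\,\mathbb E_\pi\|\nabla u\|^2,$$

where $D_1$ is the Kullback–Leibler divergence.

Requiring this only for smooth $u$ gives the same notion. Indeed, mollifications $u_n$ converge uniformly to $u$, have uniformly bounded gradients, and satisfy $\limsup_n\|\nabla u_n\|\le\|\nabla u\|$ everywhere.

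### 2.1 Privacy Definitions

For $\alpha>1$, the Rényi divergence is

$$D_\alpha(\mu\|\nu)=\frac1{\alpha-1}\log\mathbb E_\nu\Big(\frac{d\mu}{d\nu}\Big)^\alpha,$$

and it is $+\infty$ unless $\mu\ll\nu$. By Jensen's inequality it is non-decreasing in $\alpha$, and it does not increase when the same map is applied to both laws. The Rényi difference is $d_\alpha(\mu,\nu)=\max\{D_\alpha(\mu\|\nu),D_\alpha(\nu\|\mu)\}$.

Learning on $\mathcal D$ returns a sample from the invariant law $\nu_{\mathcal D}$ of PNGD on $\mathcal D$. Its existence and uniqueness are a by-product of Appendix E. Unlearning applies $K$ steps of $P$ to this sample, so its output has law $\rho_K=\nu_{\mathcal D}P^K$. Two datasets are adjacent if they differ in one entry.

**Definition 2.2 (Rényi differential privacy and Rényi unlearning [20, 3]).** Learning is $(\alpha,\varepsilon_0)$-RDP if $d_\alpha(\nu_{\mathcal D},\nu_{\mathcal D'})\le\varepsilon_0$ for all adjacent $\mathcal D,\mathcal D'$. Unlearning achieves $(\alpha,\varepsilon)$-RU if $d_\alpha(\rho_K,\nu_{\mathcal D'})\le\varepsilon$ for all such pairs.

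## 3 Langevin Unlearning Revisited: Main Results

### 3.1 General Idea

Since $\nu_{\mathcal D'}=\nu_{\mathcal D'}P^K$, the task is to show that $P^K$ contracts $D_\alpha$. There are two separate reasons why it does. First, the accumulated noise blurs the initial law, by an amount measured against the initial LSI constant. Second, the domain is bounded, so every step forgets a fixed fraction of its input. We use the first reason for an initial block of steps and the second for the rest. Neither requires an LSI for the intermediate laws.

### 3.2 Unlearning Guarantees

The following is the main theorem of [3], with the rates of its corrected version.

**Theorem 3.1 (RU guarantee of PNGD [3, Theorem 3.2]).** Let $\alpha>1$. Suppose that every $f_{\mathcal D}$ is $L$-smooth and $M$-Lipschitz, that every $\nu_{\mathcal D}$ satisfies $C_{\rm LSI}$-LSI, and that learning is $(\alpha,\varepsilon_0)$-RDP. Then $K$ unlearning steps achieve $(\alpha,\varepsilon)$-RU with

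$$\varepsilon\le\exp\Big(-\frac1\alpha\sum_{k=0}^{K-1}R_k\Big)\varepsilon_0 .$$

With $s=2\eta\sigma^2$, $C_0=C_{\rm LSI}$ and $\tilde C=6\big(4(R+\eta M)^2+s\big)e^{4(R+\eta M)^2/s}$, the rates are as follows.

1. In general, $R_k=\log\big(1+\frac{s}{(1+\eta L)^2C_k}\big)$, where $C_{k+1}=\min\{(1+\eta L)^2C_k+s,\ \tilde C\}$.
2. For convex objectives and $\eta\le\frac2L$, $R_k=\log\big(1+\frac s{C_k}\big)$, where $C_{k+1}=\min\{C_k+s,\ \tilde C\}$.
3. For $m$-strongly convex objectives with $\frac{\sigma^2}m<C_{\rm LSI}$ and $\eta\le\min\{\frac2m(1-\frac{\sigma^2}{mC_{\rm LSI}}),\frac1L\}$, $R_k=s/C_{\rm LSI}$.

We deduce it from a single bound.

**Theorem 3.2 (Rényi contraction of PNGD).** Let $T$ be $\lambda$-Lipschitz with $\lambda>0$, and let $a$ satisfy $\|T(x)-T(x')\|^2\le as$ for all $x,x'\in\mathcal C_R$. Set

$$\tau_k=s\sum_{i=1}^k\lambda^{-2i},\qquad \gamma=\frac{e^{-a/4}}{4+2a}.$$

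If $\mu,\nu$ are laws on $\mathcal C_R$ and $\nu$ satisfies $C$-LSI, then for all $\alpha>1$ and $0\le J\le K$,

$$D_\alpha(\mu P^K\|\nu P^K)\le\Big(1+\frac{\tau_J}{\alpha C}\Big)^{-1}\Big(1-\frac\gamma\alpha\Big)^{K-J}D_\alpha(\mu\|\nu).$$

**The constants $C_k$.** In [3] the recursions are written with "$\le$", because there they bound the LSI constants of the iterates. We state the values that these bounds guarantee. Nothing is lost if a smaller constant $C_k$ happens to be known for $\rho_k$ and $\nu_{\mathcal D'}$. Theorem 3.2 with $J=K=1$ then contracts step $k$ by the factor $(1+\frac{s}{\alpha\lambda^2C_k})^{-1}\le(1+\frac{s}{\lambda^2C_k})^{-1/\alpha}$.

**Improved rates.** With $a=4(R+\eta M)^2/s$, the long-run rate in cases 1 and 2 improves from at most $e^{-a}/(6+6a)$ to $e^{-a/4}/(4+2a)$. In case 3 our proof gives

$$\varepsilon\le\frac{\alpha\,\varepsilon_0}{\alpha-1+e^{Ks/C_{\rm LSI}}}.$$

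Thus $\frac{C_{\rm LSI}}s\log\frac{\alpha\varepsilon_0}\varepsilon$ steps suffice, in place of $\frac{\alpha C_{\rm LSI}}s\log\frac{\varepsilon_0}\varepsilon$. This second gain is typical of hypercontractivity and could also be extracted from [7].

## 4 Conclusions and Future Directions

The guarantee of Langevin unlearning follows from the LSI of the initial laws and two elementary properties of the PNGD kernel. Under mini-batching, [3] identifies the LSI constants of the intermediate mixtures as an obstacle. Since our argument does not involve those constants, it may be a useful starting point for that setting.

## Appendix A: Limitations

As in [3, Theorem 3.2], the values $\varepsilon_0$ and $C_{\rm LSI}$ are hypotheses. We do not revisit the separate result of [3] that estimates them. We also do not show that $\rho_k$ satisfies $C_k$-LSI, an intermediate step of the original proof that ours makes unnecessary. The non-convex rate remains exponentially small in $a$.

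## Appendix B: Proof of Theorems 3.1 and 3.2

### B.1 Technical Lemmas

We keep the notation of Theorem 3.2. Call a Borel function $h$ *admissible* if $0<\inf h\le\sup h<\infty$. For a kernel $Q$, define the function

$$\mathrm{Ent}_Qh=Q(h\log h)-Qh\log Qh\ \ge0 .$$

**Lemma B.1 (Accumulated noise).** For $k\ge1$ and admissible $h$, the function $P^kh$ is Lipschitz and

$$\mathrm{Ent}_{P^k}h\ge\frac{\tau_k}2\,\frac{\|\nabla P^kh\|^2}{P^kh}.$$

**Lemma B.2 (Contraction from the initial LSI).** If $\nu$ satisfies $C$-LSI, then for every law $\mu$ and every $k\ge0$,

$$D_\alpha(\mu P^k\|\nu P^k)\le\Big(1+\frac{\tau_k}{\alpha C}\Big)^{-1}D_\alpha(\mu\|\nu).$$

**Lemma B.3 (Contraction from overlap).** For all laws $\mu,\nu$ on $\mathcal C_R$,

$$D_\alpha(\mu P\|\nu P)\le\Big(1-\frac\gamma\alpha\Big)D_\alpha(\mu\|\nu).$$

The lemmas are proved in Appendices C–E. The first serves only to prove the second.

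### B.2 Formal Proof

*Proof of Theorem 3.2.* Apply Lemma B.2 to the first $J$ steps, and Lemma B.3 to each of the remaining $K-J$ steps. ∎

*Proof of Theorem 3.1.* Take $\lambda$ from (1). If $\lambda=0$, then $T$ is constant and $\rho_K=\nu_{\mathcal D'}$ for $K\ge1$. So assume $\lambda>0$ and $K\ge1$. Put $C=C_{\rm LSI}$. Since $T(\mathcal C_R)\subseteq\mathcal C_{R+\eta M}$, we may take $a=4(R+\eta M)^2/s$.

The numbers $B_k=\lambda^{2k}(C+\tau_k)$ satisfy $B_0=C$ and $B_{k+1}=\lambda^2B_k+s$. Hence

$$\prod_{k<J}\Big(1+\frac s{\lambda^2B_k}\Big)=\prod_{k<J}\frac{B_{k+1}}{\lambda^2B_k}=1+\frac{\tau_J}C .$$

Apply Theorem 3.2 to the pair $\nu_{\mathcal D},\nu_{\mathcal D'}$ in both orders. Using $1+x/\alpha\ge(1+x)^{1/\alpha}$ and $1-x\le e^{-x}$, we get, for every $J\le K$,

$$d_\alpha(\rho_K,\nu_{\mathcal D'})\le\exp\Big(-\frac1\alpha\Big[\sum_{k<J}\log\Big(1+\frac s{\lambda^2B_k}\Big)+(K-J)\gamma\Big]\Big)\varepsilon_0 .$$

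It remains to choose $J$ so that the bracket is at least $\sum_{k<K}R_k$.

*Cases 1 and 2.* Let $J$ be the first $k\in\{1,\dots,K\}$ with $B_k\ge\tilde C$, or $J=K$ if there is none. For $k<J$ we have $C_k=B_k$, so the $k$-th logarithm equals $R_k$. For $J\le k<K$ we have $C_k=\tilde C=6s(1+a)e^a$, because $\lambda\ge1$. For these $k$,

$$R_k\le\frac s{\tilde C}=\frac{e^{-a}}{6+6a}\le\gamma .$$

*Case 3.* Take $J=K$. The condition $\eta\le\frac2m(1-\frac{\sigma^2}{mC})$ is equivalent to $\lambda^2C+s\le C$, so $B_k\le C$ for all $k$ by induction. Therefore

$$\log\Big(1+\frac s{\lambda^2B_k}\Big)=-\log\Big(1-\frac s{B_{k+1}}\Big)\ge\frac sC=R_k .\qquad∎$$

## Appendix C: Proof of Lemma B.1

For admissible $u$, let $\bar u(z)=\mathbb E\,u(z+\sqrt sW)$. This function is smooth, and its gradient $\nabla\bar u(z)=s^{-1/2}\,\mathbb E[Wu(z+\sqrt sW)]$ is bounded. Fix $z$ and put

$$w=\frac{u(z+\sqrt sW)}{\bar u(z)},\qquad b=\mathbb E[wW]=\frac{\sqrt s\,\nabla\bar u(z)}{\bar u(z)}.$$

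Since $\mathbb Ew=1$, Jensen's inequality gives

$$\|b\|^2-\mathbb E[w\log w]=\mathbb E\Big[w\log\frac{e^{\langle b,W\rangle}}w\Big]\le\log\mathbb E\,e^{\langle b,W\rangle}=\frac{\|b\|^2}2 .$$

Multiplying by $\bar u(z)$ and rearranging,

$$\overline{u\log u}-\bar u\log\bar u\ge\frac s2\,\frac{\|\nabla\bar u\|^2}{\bar u}.\tag{2}$$

We now pass from $k\ge0$ to $k+1$. Let $u=(P^kh)\circ\Pi$. Then $P^{k+1}h=\bar u\circ T$, which is Lipschitz. By the definition of $\mathrm{Ent}$,

$$\mathrm{Ent}_{P^{k+1}}h=\mathrm{Ent}_P(P^kh)+P(\mathrm{Ent}_{P^k}h).$$

Evaluate this at $x$, and let $z=T(x)$. The first term is the left side of (2) at $z$. The second satisfies

$$P(\mathrm{Ent}_{P^k}h)(x)\ge\frac{\tau_k}2\,\mathbb E\Big[\frac{\|\nabla u\|^2}{u}(z+\sqrt sW)\Big]\ge\frac{\tau_k}2\,\frac{\|\nabla\bar u(z)\|^2}{\bar u(z)} .$$

For $k\ge1$, the first inequality is the induction hypothesis together with $\mathrm{Lip}(\Pi)\le1$. The second is Cauchy–Schwarz applied to $\nabla\bar u(z)=\mathbb E\,\nabla u(z+\sqrt sW)$. For $k=0$ both ends vanish and the middle term is omitted.

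Adding the two bounds and using $\|\nabla P^{k+1}h\|(x)\le\lambda\|\nabla\bar u(z)\|$ proves the claim with the constant $(\tau_k+s)/\lambda^2=\tau_{k+1}$. ∎

## Appendix D: Proof of Lemma B.2

We may assume $k\ge1$ and $D_\alpha(\mu\|\nu)<\infty$. Put $Q=P^k$, $\theta=\tau_k/C$ and $p=\alpha/(\alpha-1)$. Fix an admissible $h$. For $t\in[1,p]$ define

$$v_t=\frac1t\log Q(h^t),\qquad q_t=p+\theta(p-t),\qquad N(t)=\frac1{q_t}\log\mathbb E_\nu\,e^{q_tv_t}.$$

Each $v_t$ is bounded and Lipschitz. Lemma B.1, applied to $h^t$, gives

$$\partial_tv_t=\frac{\mathrm{Ent}_Q(h^t)}{t^2\,Q(h^t)}\ge\frac{\tau_k}2\|\nabla v_t\|^2 .$$

Both $v_t$ and $\partial_tv_t$ are uniformly bounded, so we may differentiate under the expectation. With $\pi_t\propto e^{q_tv_t}\nu$, the LSI yields

$$N'(t)=\mathbb E_{\pi_t}\partial_tv_t-\frac\theta{q_t^2}D_1(\pi_t\|\nu)\ge\frac{\tau_k-\theta C}2\,\mathbb E_{\pi_t}\|\nabla v_t\|^2=0 .$$

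Thus $N(1)\le N(p)$, that is,

$$\|Qh\|_{L^{q_1}(\nu)}\le\|h\|_{L^p(\nu Q)},\qquad q_1=p\Big(1+\frac\theta\alpha\Big).\tag{3}$$

By truncation, (3) holds for every Borel $h\ge0$.

Let $g=d\mu/d\nu$ and $G=d(\mu Q)/d(\nu Q)$, and let $\beta\in(1,\alpha]$ be the exponent conjugate to $q_1$. By Hölder's inequality and (3),

$$\mathbb E_{\nu Q}[Gh]=\mathbb E_\nu[g\,Qh]\le\|g\|_{L^\beta(\nu)}\|h\|_{L^p(\nu Q)}\qquad\text{for all }h\ge0 .$$

By duality, $\|G\|_{L^\alpha(\nu Q)}\le\|g\|_{L^\beta(\nu)}$. Taking logarithms,

$$\frac1pD_\alpha(\mu Q\|\nu Q)\le\frac1{q_1}D_\beta(\mu\|\nu)\le\frac1{q_1}D_\alpha(\mu\|\nu).\qquad∎$$

## Appendix E: Proof of Lemma B.3

Put $\kappa=\frac12e^{-a/4}$, so that $\gamma=\kappa/(2+a)$. For $x,x'\in\mathcal C_R$, let $\varphi,\psi$ be the densities of $\mathcal N(T(x),sI_d)$ and $\mathcal N(T(x'),sI_d)$. Completing the square and using Cauchy–Schwarz,

$$\int\frac{\varphi^2}\psi\le e^a,\qquad e^{-a/4}\le\Big(\int\sqrt{\varphi\psi}\Big)^2\le2\int\min(\varphi,\psi).$$

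Since $\varphi^2/\psi$ is jointly convex and $\min(\varphi,\psi)$ is jointly concave, the bounds on their integrals pass to mixtures. Applying $\Pi$, we find that for all laws $\xi,\xi'$ on $\mathcal C_R$,

$$D_2(\xi P\|\xi'P)\le a,\quad\text{and}\quad\xi P,\ \xi'P\text{ dominate a common measure of mass }\kappa.\tag{4}$$

Assume $D_\alpha(\mu\|\nu)<\infty$, and set

$$g=\frac{d\mu}{d\nu},\qquad A=(\alpha-1)D_\alpha(\mu\|\nu),\qquad A'=(\alpha-1)D_\alpha(\mu P\|\nu P).$$

**Step 1: overlap contracts moments.** For $c>0$, let $H_c(\mu,\nu)$ be the smaller of the masses of the positive and negative parts of $\mu-c\nu$. By (4), the images of these two parts under $P$ dominate a common measure of mass $\kappa H_c(\mu,\nu)$. This measure cancels in their difference, so

$$H_c(\mu P,\nu P)\le(1-\kappa)H_c(\mu,\nu).\tag{5}$$

The two masses differ by $1-c$. Hence $H_c(\mu,\nu)$ equals $\mathbb E_\nu(g-c)_+$ for $c\ge1$ and $\mathbb E_\nu(c-g)_+$ for $c<1$. Taylor's formula for $y^\alpha$ at $y=1$, with integral remainder, therefore gives

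$$e^A-1=\mathbb E_\nu\big[g^\alpha-1-\alpha(g-1)\big]=\alpha(\alpha-1)\int_0^\infty c^{\alpha-2}H_c(\mu,\nu)\,dc .$$

The same identity holds for $\mu P,\nu P$. By (5),

$$e^{A'}-1\le(1-\kappa)(e^A-1).\tag{6}$$

**Step 2: orders $\alpha\le2$.** Here $A'\le a$ by (4). Inequality (6) reads $e^{A'-A}\le1-\kappa(1-e^{-A})$, so $A'\le A$ and

$$A-A'\ge\kappa(1-e^{-A})\ge\frac{\kappa A}{1+A}\ge\frac{\kappa A'}{1+A'}\ge\frac{\kappa A'}{1+a}.$$

Multiply by $1+a$ and add $A-A'\ge\kappa(A-A')$ to obtain $(2+a)(A-A')\ge\kappa A$. Thus

$$D_\alpha(\mu P\|\nu P)\le(1-\gamma)D_\alpha(\mu\|\nu)\qquad(1<\alpha\le2),\tag{7}$$

which implies the lemma for these orders.

**Step 3: orders $\alpha>2$.** Let $Z=\mathbb E_\nu\,g^{\alpha/2}$ and $\tilde\mu=g^{\alpha/2}\nu/Z$. Then

$$D_2(\tilde\mu\|\nu)=A-2\log Z=(\alpha-1)D_\alpha(\mu\|\nu)-(\alpha-2)D_{\alpha/2}(\mu\|\nu)\ge D_\alpha(\mu\|\nu).$$

Draw $X\sim\nu$, and let $Y$ be one step of $P$ from $X$. The densities of $\mu P$ and $\tilde\mu P$ with respect to $\nu P$, evaluated at $Y$, are $\mathbb E[g(X)\mid Y]$ and $\mathbb E[g(X)^{\alpha/2}\mid Y]/Z$. By Jensen's inequality,

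$$\mathbb E[g(X)\mid Y]^\alpha\le\mathbb E[g(X)^{\alpha/2}\mid Y]^2 .$$

Take expectations and logarithms, and apply (7) at order two to $\tilde\mu,\nu$:

$$A'\le2\log Z+D_2(\tilde\mu P\|\nu P)\le A-\gamma D_2(\tilde\mu\|\nu)\le(\alpha-1-\gamma)D_\alpha(\mu\|\nu).$$

Dividing by $\alpha-1$ gives the contraction factor $1-\frac\gamma{\alpha-1}\le1-\frac\gamma\alpha$. ∎

**The limiting distribution.** The proof of (5) does not use $\mu\ll\nu$, and $H_1$ is the total variation distance. So $P$ is a strict contraction of the complete metric space of laws on $\mathcal C_R$. By Banach's fixed point theorem, PNGD on any dataset has a unique invariant law and converges to it from every initialization. This justifies the definition of $\nu_{\mathcal D}$ in Section 2.1.
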